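# The Worth of One Inverse-Wishart Draw and Its Application to Post-Processed Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-processed posterior for a covariance matrix applies a fixed function to draws from the inverse-Wishart posterior. Its minimax optimality has been established for several structures, one at a time. We ask whether a suitable function always exists. Let $p/n\to\gamma$ and $m/n\to\alpha$ with $\alpha,\gamma\in(0,1)$. We show that one draw based on $n$ observations can replace $m$ observations in every decision problem if
$$1+(\alpha\gamma)^{1/3}<\{2(1-\alpha)(1-\gamma)\}^{1/3},$$
and cannot if the inequality is reversed. A draw is therefore worth half of the sample when $p=o(n)$, and no positive fraction of it when $p\ge n/2$. We also give a question about the global minimum variance portfolio that the data answer consistently for $n^{3/2}\ll p\ll n^2$, while no post-processed posterior does.

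## 1 Introduction

Let $X_1,\ldots,X_n$ be a sample from $N_p(0,\Sigma_0)$. Priors on structured sets of covariance matrices are hard to construct and to sample from. A post-processed posterior (PPP) avoids the difficulty by drawing $\Sigma$ from the conjugate posterior and reporting $f(\Sigma)$, where $f$ imposes the structure.

This procedure has been justified through the posterior risk (P-risk) of Lee and Lee (2018). Lee, Lee and Lee (2020) treated banded covariances. Lee and Lee (2021) treated sparse covariances and the global minimum variance portfolio (GMVP). Each analysis takes a good frequentist estimator and verifies that it still works when the sample covariance is replaced by a draw. It is natural to ask whether a general theorem lies behind these results. Since $f$ sees only one draw, the question is how many observations one draw is worth, in the sense of Le Cam (1964).

In fixed dimension a posterior draw has twice the asymptotic variance of the maximum likelihood estimator. This fact is used in private data release (Wang, Fienberg and Smola, 2015). Bernstein–von Mises theorems for covariances (Gao and Zhou, 2016; Sarkar et al., 2023) give normal approximations when $p$ grows slowly, but do not reach $p\asymp n$. To our knowledge, a draw has not been compared with a sample in that regime, and no lower bound specific to inverse-Wishart post-processing is known.

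Our contributions are the following.

- We construct one randomized transformation that turns a draw into $m$ pseudo-observations. Under a vague prior they are exponentially close in total variation to a real sample. When $\lim p/n<1/2$, this transfers frequentist guarantees to a PPP for every structure and every bounded loss.
- We determine the largest possible limit of $m/n$.
- For $p\gg n$, we give simple functionals for which every PPP has a suboptimal rate.

Section 2 presents the transformation and the sharp threshold. Section 3 treats sparse covariances and the GMVP, and Section 4 is a discussion. Proofs are collected in the supplementary material.

## 2 Universal Post-Processed Posterior

### 2.1 Notation

Let $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ be the spectral, Frobenius and nuclear norms. Let $\mathrm{TV}\in[0,1]$ be total variation distance. We write $W_d(k)$ for the $d$-dimensional standard Wishart law with $k$ degrees of freedom, and $\mathcal N_{p\times m}$ for a matrix of independent standard normal variables. A random matrix is *bi-invariant* if its law is unchanged by orthogonal multiplication on either side. The positive constants $c,C$ do not depend on $n$, and bounds are asserted for all large $n$.

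The initial prior has density proportional to $|\Sigma|^{-\nu_n/2}\exp\{-\mathrm{tr}(\Sigma^{-1}A_n)/2\}$, with $A_n\succ0$ and an integer $\nu_n>2p$. Put $n'=n+\nu_n-2p-1$ and $S_n=n^{-1}\sum X_iX_i^T$. A posterior draw is
$$\Sigma=(A_n+nS_n)^{1/2}V^{-1}(A_n+nS_n)^{1/2},\qquad V\sim W_p(n'+p).\tag{1}$$
We assume $n'/n\to\beta\in[1,\infty)$. The condition $\nu_n-2p=o(n)$ of Lee and Lee (2021), used in the abstract, corresponds to $\beta=1$.

For $d\le n$, let $F_d=W^{1/2}V^{-1}W^{1/2}$ with independent $W\sim W_d(n)$ and $V\sim W_d(n'+d)$. A leading $d\times d$ block of $F_p$ is distributed as $F_d$.

For $\alpha,\gamma\in[0,1)$, consider the condition
$$1+(\alpha\beta\gamma)^{1/3}<\{(1+\beta)(1-\alpha)(1-\gamma)\}^{1/3}.\tag{2}$$
For $\gamma<\beta/(1+\beta)$, let $\alpha_*(\gamma)$ be the unique $\alpha$ giving equality. For all larger $\gamma$, let $\alpha_*(\gamma)=0$. Then (2) is equivalent to $\alpha<\alpha_*(\gamma)$.

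### 2.2 Algorithm of the post-processed posterior

Suppose $p/n\to\gamma$ and $m/n\to\alpha<\alpha_*(\gamma)$. Choose $p'\ge p$ and $m'\ge m$ such that $p'/n$ and $m'/n$ have distinct positive limits satisfying (2), and $n-p'-m'$ is odd. Put
$$d=p'\wedge m',\quad D=p'\vee m',\quad a=\frac{D-d-1}2,\quad b=n'+D,\quad K=\frac{n-D-d-1}2.$$
Condition (2) implies $\alpha+\gamma<1$, so $K\asymp n$. For $x\in\mathbb R^d$ and $\lambda\in\mathbb R^K$, define
$$\Phi(x,\lambda)=\prod_{i,l}(\lambda_l-x_i),\qquad \rho(\lambda)=\prod_{l<l'}(\lambda_l-\lambda_{l'})^4\prod_l\lambda_l^be^{-2\lambda_l}.$$
Let $\hat\theta$ be any estimator based on $m$ observations.

**(a) Initial posterior sampling step.** Draw $\Sigma$ from (1).

**(b) Post-processing step.** Independently, draw $0<x_1<\cdots<x_d<\lambda_1<\cdots<\lambda_K$ from the density proportional to
$$\prod_{i<j}(x_j-x_i)\prod_ix_i^a\;\Phi(x,\lambda)\rho(\lambda).\tag{3}$$
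Let $G'$ be a bi-invariant $p'\times m'$ matrix with singular values $\sqrt{2x_i}$, and let $G$ be its leading $p\times m$ block. Report $\hat\theta(\Sigma^{1/2}G)$, treating the columns as observations.

The density (3) is log-concave, has fewer than $n$ variables, and does not involve the data. The usual posterior predictive sample would take $G=\mathcal N_{p\times m}$, which is overdispersed.

### 2.3 Minimax analysis of the post-processed posterior

Fix $M_1>0$. A *problem* consists of a class $\Theta\subset\{\Sigma_0:\lambda_{\min}(\Sigma_0)\ge M_1\}$ and a loss $\ell$, both of which may depend on $n$. Let $R_m$ be its frequentist minimax risk with $m$ observations. The best P-risk attainable by post-processing is
$$R^{pp}_n=\inf_f\sup_{\Sigma_0\in\Theta}E_{\Sigma_0}E\{\ell(f(\Sigma),\Sigma_0)\mid X_1,\ldots,X_n\}.$$
Here $f$ may use auxiliary random numbers, but not the data.

**Theorem 1.** *Suppose $p/n\to\gamma$ and $m/n\to\alpha<\alpha_*(\gamma)$. Whenever $\lambda_{\min}(\Sigma_0)\ge M_1$,*
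$$\mathrm{TV}\big(\Sigma^{1/2}G,\ \Sigma_0^{1/2}\mathcal N_{p\times m}\big)\le\delta_n:=e^{-cn}+\frac{C\|A_n\|_F}{M_1\sqrt n}.$$
*Hence $R_n^{pp}\le R_m+\delta_n$ for every problem with $0\le\ell\le1$. If only $\|A_n\|=O(1)$ is assumed, then $R_m\to0$ still implies $R^{pp}_n\to0$ for every such problem.*

Applied to indicator losses, the last assertion turns any frequentist rate of convergence into a posterior contraction rate. The next theorem shows that $\alpha_*$ cannot be improved.

**Theorem 2.** *Suppose $p/n\to\gamma\in(0,\infty]$ and $m/n\to\alpha>\alpha_*(\gamma)$. There is a problem with a $\{0,1\}$-valued loss such that $R_m\to0$, while $R_n^{pp}\to1$ for every choice of $A_n$.*

Table 1 shows that the familiar factor $1/2$ deteriorates quickly. Indeed, for $\beta=1$ we have $1/2-\alpha_*(\gamma)\sim\frac32(\gamma/2)^{1/3}$ as $\gamma\to0$.

| $\gamma$ | 0 | 0.001 | 0.01 | 0.05 | 0.1 | 0.2 | $\ge0.5$ |
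|---|---|---|---|---|---|---|---|
| $\alpha_*(\gamma)$ | 0.5 | 0.38 | 0.26 | 0.13 | 0.067 | 0.021 | 0 |

*Table 1: The fraction of the sample that one draw is worth when $\beta=1$.*

## 3 Application to Sparse Covariances and the Global Minimum Variance Portfolio

When $\lim p/n<1/2$, Theorem 1 covers every functional over the sparse class $\mathcal G_q(c_{n,p},M_0,M_1)$ of Lee and Lee (2021). In this class the variances are at most $M_0$, the eigenvalues exceed $M_1$, and the off-diagonal part of each column lies in a weak $\ell_q$ ball of radius $c_{n,p}$, with $0\le q<1$.

The loss in Theorem 2 is built for the purpose. When $p\gg n$, ordinary problems fail too. Let $u=\mathbf 1/\sqrt p$ and
$$\vartheta(\Sigma_0)=\|(I-uu^T)\Sigma_0u\|^2.$$
This vanishes exactly when the GMVP $w=\Sigma_0^{-1}\mathbf 1/\mathbf 1^T\Sigma_0^{-1}\mathbf 1$ is the equal weight portfolio. For bounded condition number and scale, it is comparable to the relative loss $\|\mathbf 1/p-w\|^2/\|w\|^2$ of holding equal weights.

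**Theorem 3.** *Suppose $p\ge n$, $\|A_n\|=O(1)$ and $M_1<1<M_0$, and use squared error loss.*

*(a) For estimating $\mathrm{tr}(\Sigma_0)/p$ over $\mathcal G_q(c_{n,p},M_0,M_1)$,*
$$R_n\le C\frac{1+c_{n,p}}{np},\qquad R_n^{pp}\ge\frac c{n^2+p}.$$

*(b) For estimating $\vartheta(\Sigma_0)$ over $\{M_1I\preceq\Sigma_0\preceq M_0I\}$,*
$$R_n\le C\frac p{n^2},\qquad R_n^{pp}\ge c\min\Big(1,\frac{p^2}{n^3}\Big).$$

In (b), every PPP is suboptimal for $n\ll p\ll n^2$. For $n^{3/2}\ll p\ll n^2$, the data consistently estimate $\vartheta$ and no PPP does.

## 4 Discussion

For $\beta=1$, a post-processed posterior can match a fixed fraction of the sample in all problems exactly when $\lim p/n<1/2$. Beyond that point, optimality depends on the problem, and separate arguments such as those of Lee and Lee (2021) are needed.

Several questions remain. We have not treated the boundary $\alpha=\alpha_*(\gamma)$. The proof of Theorem 2 uses ill-conditioned covariances, so the threshold may be larger on a well-conditioned class. Finally, our lower bounds do not cover post-processing functions that are tuned on the data.

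# Supplementary Material

Put $\kappa_1=\alpha\beta\gamma$, $\kappa_2=(1+\beta)(1-\alpha)(1-\gamma)$ and
$$R(w)=\frac{(\gamma+w)(\alpha+w)(\beta-w)}{w(1+w)}=-w+1+\beta-\alpha-\gamma+\frac{\kappa_1}w-\frac{\kappa_2}{1+w}.$$
For real $w$, $R'(w)$ has the sign of $\kappa_2-(1+w)^2(1+\kappa_1/w^2)$. The subtracted term has minimum $(1+\kappa_1^{1/3})^3$ over $w>0$. Thus, for $\alpha,\gamma\in(0,1)$, $R$ has two positive critical points under (2), and $R'<0$ on $(0,\infty)$ under the strict reverse inequality.

## A Proof of Theorem 1 and Related Lemmas

We write a matrix beta law, up to an exponentially small error, as a mixture of inverse-Wishart laws. The first two lemmas show that the two groups of points in (3) stay apart.

**Lemma 1.** *Let $0<\gamma<\alpha<1$ and $\beta>0$ satisfy (2). There are disjoint compact intervals $I_1<I_2$ in $(0,\infty)$, depending continuously on the parameters, with the following property. They carry measures $\mu_1,\mu_2$ with Hölder densities and masses $\gamma$ and $1-\alpha-\gamma$, whose transforms $g_k(t)=\mathrm{p.v.}\int(t-s)^{-1}d\mu_k(s)$ satisfy*
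$$g_1+\frac{g_2}2+\frac{\alpha-\gamma}{2t}=0\ \text{ on }I_1,\qquad g_1+2g_2+\frac{\alpha+\beta}t-1=0\ \text{ on }I_2.\tag{4}$$

*Proof.* The four critical points of $R$ satisfy $c_1<-1<c_2<0<c_3<c_4$. The point $c_1$ minimizes $R$ on $(-\infty,-1)$, and $c_2$ maximizes it on $(-1,0)$. Each value in $[R(c_3),R(c_4)]$ has three positive preimages, counted with multiplicity. Since $R$ has degree three and is positive on $(-\alpha,-\gamma)$,
$$0<R(c_2)<R(c_3)<R(c_4)<R(c_1).$$
Let $I_1=[R(c_2),R(c_3)]$ and $I_2=[R(c_4),R(c_1)]$. For real $z$, the equation $R(w)=z$ has nonreal roots exactly in the interiors of these intervals.

All critical values are real. Hence the three roots are analytic and nonreal in the upper half-plane, and continuous up to the real line. Label them by their behavior at infinity:
$$w_0+1\sim-\kappa_2/z,\qquad w_1\sim\kappa_1/z,\qquad w_2=-z+1+\beta-\alpha-\gamma+o(1).$$
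Then $\operatorname{Im}w_0>0$, while $\operatorname{Im}w_1$ and $\operatorname{Im}w_2$ are negative.

Following the roots along the real line from $\pm\infty$, we have $w_1\in(0,c_3)$ for $z>R(c_3)$ and $w_2\in(c_4,\infty)$ for $z<R(c_4)$. So the conjugate pair on $I_k$ is $(w_0,w_k)$, and $w_k$ extends by reflection to $\mathbb C\setminus I_k$. Likewise $w_1(0)=-\gamma$ and $w_2(0)=\beta$.

The functions $(w_1+\gamma)/z$ and $(w_2+z-\beta)/z$ are therefore bounded and analytic off $I_1$ and $I_2$, respectively. At infinity they behave as $\gamma/z$ and $(1-\alpha-\gamma)/z$. They are thus the Cauchy transforms of the positive densities $-\operatorname{Im}w_k(t)/(\pi t)$, which have the stated masses.

Finally, $w_0+w_1+w_2=\beta-\alpha-\gamma-z$. Substituting $w_0=\bar w_k$ on $I_k$ gives (4). ∎

**Lemma 2.** *There is $\tau\le Cn$ such that the event $\mathcal E=\{x_d<\tau-2,\ \lambda_1>\tau+2\}$ has probability at least $1-e^{-cn}$ under (3).*

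*Proof.* We use the monotonicity of logarithmic repulsion, familiar from Dyson's Brownian motion (Cépa and Lépingle, 1997). Put $n_0=n-2$. Within this proof let $(\gamma,\alpha,\beta)=(d,D-1,n'+1)/n_0$, and apply Lemma 1 with these values. Note that $1-\alpha-\gamma=2K/n_0$.

The log density of $z=2(x,\lambda)/n_0$ has partial derivatives
$$\mathcal F_i(z)=\sum_{j\ne i}\frac{e_{ij}}{z_i-z_j}+n_0v_i(z_i).$$
Here $e_{ij}=4$ if $i,j>d$ and $e_{ij}=1$ otherwise. Also $v_i(t)=(\alpha-\gamma)/(2t)$ for $i\le d$, and $v_i(t)=(\alpha+\beta)/t-1$ for $i>d$.

Cut $I_1$ into $d$ consecutive intervals of equal $\mu_1$-mass, and $I_2$ into $K$ consecutive intervals of equal $\mu_2$-mass. Draw $\zeta_i$ and $\zeta_i'$ from the normalized measure on the $i$th interval, independently of everything else. By (4),
$$E\{\mathcal F_i(\zeta)\mid\zeta_i=t\}=-e_{ii}\,\mathrm{p.v.}\,E(t-\zeta_i')^{-1}.$$
Let $y_i=z_i-\zeta_i$ and $\psi(y)=\sinh(\theta y)$, where $0<\theta<n_0$. Symmetrization and convexity of $\psi'$ give
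$$E\psi(y_i)\mathcal F_i(\zeta)=\frac{e_{ii}}2E\frac{\psi(z_i-\zeta_i')-\psi(z_i-\zeta_i)}{\zeta_i-\zeta_i'}\le2E\psi'(y_i).$$
The density (3) vanishes on the boundary of its domain, so integration by parts gives $E\psi(y_i)\mathcal F_i(z)=-E\psi'(y_i)$. Hence
$$E\sum_i\psi(y_i)\{\mathcal F_i(\zeta)-\mathcal F_i(z)\}\le3\theta\,E\sum_i\cosh(\theta y_i).$$
On the left, each pair $i<j$ contributes
$$e_{ij}\frac{\{\psi(y_i)-\psi(y_j)\}(y_i-y_j)}{(z_i-z_j)(\zeta_i-\zeta_j)}\ge0,$$
and $v_i$ contributes at least $cn|\psi(y_i)|\min(|y_i|,1)$.

Fix a small $\eta>0$ and take $\theta=cn\eta/12$. The last contribution is then at least $6\theta\cosh(\theta y_i)$ when $|y_i|\ge\eta$. It follows that
$$E\sum_i\cosh(\theta y_i)1\{|y_i|\ge\eta\}\le n\cosh(\theta\eta).$$
Thus $P(\max_i|y_i|\ge2\eta)\le2ne^{-\theta\eta}$. The gap between $I_1$ and $I_2$ is bounded below, so we may take $\tau$ to be $n_0/2$ times its midpoint. ∎

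For symmetric $H$, put $\partial_{jk}=\frac12(1+\delta_{jk})\partial/\partial H_{jk}$, $\nabla=(\partial_{jk})$ and $(\operatorname{div}M)_{jk}=\sum_l\partial_{jl}M_{lk}$. Define
$$\mathcal D\varphi=\operatorname{div}(H\nabla\varphi)+\Big(\frac{b-1}2I-H\Big)\nabla\varphi+K\varphi I.$$
If $\varphi$ is a symmetric function of the eigenvalues $x_i$ of $H$, then $\mathcal D\varphi$ is diagonal in an eigenbasis of $H$. Its entries are $\mathcal D_i\varphi$, where
$$\mathcal D_i=x_i\partial_i^2+\Big(\frac{b+1}2-x_i\Big)\partial_i+\frac12\sum_{j\ne i}\frac{x_i\partial_i-x_j\partial_j}{x_i-x_j}+K.$$
This is the differential system of the matrix-argument function ${}_1F_1$ (Muirhead, 1982, Section 7.5). Its solution by Selberg-type integrals goes back to Kaneko (1993). We truncate that solution to make it nonnegative.

**Lemma 3.** *There is a smooth, orthogonally invariant $\varphi\ge0$ such that $|H|^a\varphi(H)$ is a probability density with bounded support on $\{H\succ0\}$, and*
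$$\int|H|^a\|\mathcal D\varphi\|_*\,dH\le\varepsilon:=e^{-cn}.$$
*The eigenvalues of $H$ are within $e^{-cn}$ in total variation of $x$ in (3).*

*Proof.* Fix $i$ and put $r_l=(\lambda_l-x_i)^{-1}$. Partial fractions give
$$\frac{\partial_i\Phi}\Phi=-\sum_lr_l,\qquad K-\frac{x_i\partial_i\Phi}\Phi=\sum_l\lambda_lr_l,$$
$$\frac{x_i\partial_i^2\Phi}\Phi=-2\sum_l\sum_{l'\ne l}\frac{\lambda_lr_l}{\lambda_l-\lambda_{l'}},\qquad\frac{(x_i\partial_i-x_j\partial_j)\Phi}{(x_i-x_j)\Phi}=-\sum_l\frac{\lambda_lr_l}{\lambda_l-x_j}.$$
Combining these identities yields
$$\rho\,\mathcal D_i\Phi=-\frac12\sum_l\frac\partial{\partial\lambda_l}(\lambda_lr_l\Phi\rho).\tag{5}$$

Take smooth $[0,1]$-valued functions $\chi_1,\chi_2$ with bounded first and second derivatives. Let $\chi_1$ equal one below $\tau-2$ and zero above $\tau-1$. Let $\chi_2$ equal zero below $\tau+1$ and one above $\tau+2$. Define
$$\varphi(x)=Z^{-1}\prod_i\chi_1(x_i)\int\Phi\rho\prod_l\chi_2(\lambda_l)\,d\lambda,$$
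where $Z$ normalizes $|H|^a\varphi$. By Weyl's integration formula, the eigenvalue law is the $x$-marginal of (3) reweighted by the cutoffs. These equal one on $\mathcal E$, so Lemma 2 gives the last assertion.

By (5) and integration by parts, every term of $\mathcal D_i\varphi$ contains a derivative of a cutoff. Such terms vanish on $\mathcal E$. On the support of the cutoffs they are bounded by $Cn^2\Phi\rho$, because $\lambda_l-x_i\ge2$ and $\tau\le Cn$. The integral in the statement is thus at most $Cn^3P(\mathcal E^c)/P(\mathcal E)$. ∎

We use the following inequality (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999). If a log-concave probability measure $\mu$ has support of diameter $\Delta$, then for smooth $h$,
$$\int\Big|h-\int h\,d\mu\Big|d\mu\le C\Delta\int|\nabla h|\,d\mu,\tag{6}$$
with $C$ absolute.

**Lemma 4.** *Let $H$ be as in Lemma 3, let $N=n'+d$, and let $V\sim W_d(N)$ be independent of $H$. Then $Y=2H^{1/2}V^{-1}H^{1/2}$ is within $e^{-cn}$ in total variation of the matrix beta density $f_0\propto|Y|^a|I-Y|^K$ on $0\prec Y\prec I$.*

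*Proof.* The conditional density of $Y$ is
$$g(Y\mid H)\propto|H|^{N/2}|Y|^{-(N+d+1)/2}e^{-\mathrm{tr}(HY^{-1})}.$$
Write $\langle M\rangle=\int g(Y\mid H)|H|^aM(H)\,dH$, so that $Y$ has density $f=\langle\varphi\rangle$. Since $a+N/2=(b-1)/2$, integration by parts in $H$ gives
$$\Big\langle\operatorname{div}M+\frac{b-1}2H^{-1}M\Big\rangle=Y^{-1}\langle M\rangle.$$
Taking $M=\varphi H$ and differentiating $g$ in $Y$, we obtain
$$(\nabla f)Y=Y^{-1}\langle\varphi H\rangle-\frac{N+d+1}2fI=\langle H\nabla\varphi\rangle+afI.$$
Taking $M=H\nabla\varphi$ gives $\langle\mathcal D\varphi\rangle=(Y^{-1}-I)\langle H\nabla\varphi\rangle+KfI$. As $\nabla f$ commutes with $Y$,
$$(I-Y)(\nabla f-afY^{-1})+KfI=\langle\mathcal D\varphi\rangle,\qquad\int\|\langle\mathcal D\varphi\rangle\|_*dY\le\varepsilon.\tag{7}$$

Multiply (7) by the spectral projector of $Y$ for $(1,\infty)$, take the trace, and integrate. The term containing $a$ is nonnegative. The gradient term is $-\int\mathrm{tr}\{(Y-I)_+\nabla f\}$. It is also nonnegative, by integration by parts against each $g(\cdot\mid H)$, because $(Y-I)_+$ is the Lipschitz gradient of a convex function. Hence $P(\|Y\|>1)\le\varepsilon$.

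Let $\eta=\sqrt\varepsilon$ and $\Omega=\{0\prec Y\prec(1-\eta)I\}$. Multiplying $V$ by $1-\eta$ changes its law by at most $Cn\eta$, so $\int_\Omega f\ge1-\varepsilon-Cn\eta$. A change of scale gives $\int_\Omega f_0\ge(1-\eta)^{dD/2}$.

On $\Omega$, equation (7) reads $f_0\nabla(f/f_0)=(I-Y)^{-1}\langle\mathcal D\varphi\rangle$. Since $f_0$ is log-concave, (6) gives
$$\int_\Omega|f-\bar hf_0|\le C\sqrt d\,\varepsilon/\eta,\qquad\bar h=\int_\Omega f\Big/\int_\Omega f_0=1+O(n^2\eta).$$
This proves the lemma. ∎

*Proof of Theorem 1.* For a bi-invariant $j\times k$ matrix $Q$ with $j,k\le n$, put
$$e(Q)=\mathrm{TV}(F_j^{1/2}Q,\mathcal N_{j\times k}).$$
Both matrices are bi-invariant, so only their singular values matter. The squared singular values of the first are distributed as the eigenvalues of $F_{j\wedge k}\Lambda$, where the diagonal matrix $\Lambda$ contains those of $Q$. Hence $e(Q)=e(Q^T)$. Deleting columns cannot increase $e$, so neither can deleting rows. Thus $e(G)\le e(G')$.

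A square bi-invariant matrix has the law of its transpose. Consequently, the law of a product of independent such matrices does not depend on their order. The eigenvalues of $2F_dH$ are therefore distributed as those of $W^{1/2}YW^{1/2}$, with $W\sim W_d(n)$ independent of $Y$.

If $Y$ has density $f_0$, this last matrix has law $W_d(D)$ (Muirhead, 1982, Theorem 3.3.1). Lemmas 3 and 4 give $e(G')\le e^{-cn}$. When $A_n=0$, $\Sigma^{1/2}G$ has the law of $\Sigma_0^{1/2}F_p^{1/2}G$, which proves the bound in that case.

For general $A_n$, put $A=\Sigma_0^{-1/2}A_n\Sigma_0^{-1/2}$ and let $W\sim W_p(n)$. We have $EW^{-1}=I/(n-p-1)$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$. Therefore
$$\mathrm{KL}(A+W\,\|\,W)=\frac{\mathrm{tr}A}2-\frac{n-p-1}2E\log|I+W^{-1}A|\le\frac n4E\,\mathrm{tr}\{(W^{-1}A)^2\}\le\frac{C\|A\|_F^2}n.$$
Pinsker's inequality gives $\delta_n$, and step (b) then gives $R_n^{pp}\le R_m+\delta_n$.

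If $\|A_n\|=O(1)$, this divergence is bounded. Let $P_A$ and $P_0$ be the laws of the pseudo-observations with scale matrices $A_n$ and $0$. Every event $\mathcal B$ satisfies
$$P_A(\mathcal B)\le\frac{\mathrm{KL}+\log2}{\log\{1/P_0(\mathcal B)\}}.$$
Applying this to $\{\ell>t\}$ for each $t>0$ proves the last assertion. ∎

## B Proof of Theorem 2 and Related Lemmas

We use only the first $r\le p$ coordinates, and decrease $m$ if necessary. In this way we may assume that $r/n\to\gamma$ and $m/n\to\alpha$, where $\alpha,\gamma\in(0,1)$ satisfy the strict reverse of (2). Let $\mathsf F$ and $\mathsf M$ be the limiting spectral laws of $F_r$ and $W_r(m)/n$.

We use standard facts of free probability (Nica and Speicher, 2006; Collins and Śniady, 2006). Products of independent, orthogonally invariant positive matrices have limiting moments given by the free convolution $\boxtimes$, under which $S$-transforms multiply. The moments of $\mathsf F\boxtimes\mu$ are a triangular polynomial function of those of $\mu$, with a polynomial inverse $(Q_j)_{j\ge1}$. Put $m_j^*=Q_j(\mathsf M)$, evaluating $Q_j$ at the moments of $\mathsf M$.

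**Lemma 5.** *No compactly supported probability measure on $[0,\infty)$ has the moments $(m_j^*)$.*

*Proof.* The $S$-transforms of $\mathsf M$ and $\mathsf F$ are $1/(\alpha+\gamma s)$ and $(\beta-\gamma s)/(1+\gamma s)$. If $\mu$ were such a measure, its $S$-transform would be their ratio. Equivalently, $w(z)=\gamma\int t(z-t)^{-1}d\mu(t)$ would satisfy $R(w(z))=z$.

Let $t^*>0$ be the right endpoint of the support. Then $w(z)>0$ for $z>t^*$. But $R$ maps $(0,\infty)$ onto $\mathbb R$ with $R'<0$. So $w$ extends analytically, with real values, across $t^*$. By Stieltjes inversion $\mu$ has no mass near $t^*$, a contradiction. ∎

Lemma 5 concerns orthogonally invariant transformations. To exclude all transformations, we need a version for the lower triangular Cholesky factor $B$ of $F_r$. We cancel the noise in $B$ with imaginary noise, a device known from Stefanski (1989).

**Lemma 6.** *There are sets $\mathcal A_n\subset\mathbb R^{r\times m}$ such that*
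$$P(\mathcal N_{r\times m}\in\mathcal A_n)\to1,\qquad\sup_{G\in\mathbb R^{r\times m}}P(BG\in\mathcal A_n)\to0.$$

*Proof.* Bartlett's decomposition gives $B=B_1B_2^{-1}$, with $B_1B_1^T\sim W_r(n)$ and $B_2^TB_2\sim W_r(n'+r)$. Here $B_k=D_k+N_k$, where $D_k$ is diagonal with chi entries and $N_k$ is strictly lower triangular with standard normal entries. All entries are independent. With independent copies $N_k'$, put
$$\bar B_k=ED_k+N_k,\quad T_k=ED_k+\mathrm iN_k',\quad\bar B=\bar B_1\bar B_2^{-1},\quad T=T_2T_1^{-1}.$$
With probability tending to one, the singular values of $B_k$ are of order $\sqrt n$ and $\|D_k-ED_k\|\le C\sqrt{\log n}$. Hence $\|B-\bar B\|\to0$ in probability.

*Step 1: an unbiased polynomial.* The matrix $U=T_k^{-1}\bar B_k$ is unit lower triangular. Its $i$th row to the left of the diagonal is a constant multiple of $g-\mathrm ig'U_{<i}$. Here $U_{<i}$ is the preceding principal block, and $g,g'$ are fresh standard normal rows.

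Nonconstant monomials in the entries of $g-\mathrm ig'$ have mean zero. Integrating out the last row and using induction, the mean of any polynomial in the entries of $U$ is its value at $I$. The same argument applies to $\bar B_k^{-1}T_k$.

Thus $E[(T_1^{-1})^{\otimes j}]$ is the inverse of $E[\bar B_1^{\otimes j}]$, and $E[T_2^{\otimes j}]$ is the inverse of $E[(\bar B_2^{-1})^{\otimes j}]$. It follows that $E[(T\bar B)^{\otimes j}]=I$ for every $j$. The real polynomial $P_j(M)=r^{-1}E\,\mathrm{tr}\{(TMT^T)^j\}$ therefore satisfies
$$EP_j(\bar BH\bar B^T)=r^{-1}\mathrm{tr}(H^j)\qquad\text{for every }H.\tag{8}$$

*Step 2: concentration.* Expand each triangular inverse in its finite Neumann series. Gaussian monomials have nonnegative means, and Jensen's inequality applies to negative powers of the diagonal entries. Comparing terms gives
$$E\,\mathrm{tr}\{(T_1^{-1}T_1^{-*})^j\}\le E\,\mathrm{tr}\{(B_1B_1^T)^{-j}\}\le C_jrn^{-j},$$
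and similarly for $\bar B_2^{-1}$. Hence all normalized Schatten norms of finite order of $T$, $\bar B$ and $B$ have bounded moments. Hölder's inequality now gives
$$|P_j(M)-P_j(M')|\le C_j(\|M\|+\|M'\|)^{j-1}r^{-1/2}\|M-M'\|_F.\tag{9}$$
It also gives uniform integrability of $P_j(\bar BH\bar B^T)$ and $P_j(BHB^T)$ for bounded $\|H\|$.

By (9), $P_j(\bar BH\bar B^T)$ is an $O(1/n)$-Lipschitz function of $(N_1,N_2)$ on a set of probability tending to one. Lipschitz extension, Gaussian concentration and (8) yield
$$P_j(BHB^T)-r^{-1}\mathrm{tr}(H^j)\to0\quad\text{in }L^1,\tag{10}$$
uniformly over bounded $\|H\|$. In the same way, $P_j(ZZ^T/n)$ concentrates around its mean for $Z=\mathcal N_{r\times m}$.

*Step 3: the limit of this mean.* The average of $P_j$ over orthogonal conjugations is a polynomial $Q_{j,n}$, of degree at most $j$, in the first $j$ normalized traces. By (9), it is uniformly bounded on the moment vectors of matrices $0\preceq M\preceq I$. These vectors become dense in a set with nonempty interior, so the coefficients of $Q_{j,n}$ are bounded.

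Apply (10) to an orthogonally invariant $H$ with limiting spectral law $\mu$. Then $BHB^T$ is orthogonally invariant with limiting law $\mathsf F\boxtimes\mu$. Every limit point of $Q_{j,n}$ thus agrees with $Q_j$ on an open set. Therefore $Q_{j,n}\to Q_j$, and $P_j(ZZ^T/n)\to m_j^*$ in probability.

*Step 4: the sets.* Choose $C_0$ with $P(\|B^{-1}\|\le C_0)\to1$. By Lemma 5 and compactness, there are $j_0$ and $\eta>0$ such that every probability measure on $[0,9C_0^2]$ misses some $m_j^*$, $j\le j_0$, by more than $2\eta$. Let
$$\mathcal A_n=\{Z:\ \|Z\|\le3\sqrt n,\ \ |P_j(ZZ^T/n)-m_j^*|\le\eta\text{ for }j\le j_0\}.$$
Step 3 proves the first assertion. If $\|G\|>3C_0\sqrt n$, then $BG\in\mathcal A_n$ forces $\|B^{-1}\|>C_0$. For all other $G$, apply (10) with $H=GG^T/n$. ∎

*Proof of Theorem 2.* Let $L_0$ be the Cholesky factor of the leading $r\times r$ block of $\Sigma_0$. Take $\Theta=\{\lambda_{\min}(\Sigma_0)\ge M_1\}$, and give an action $Z\in\mathbb R^{r\times m}$ the loss $1\{L_0^{-1}Z\notin\mathcal A_n\}$. Reporting the first $r$ coordinates of $m$ observations shows that $R_m\to0$.

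For the P-risk we use the Hunt–Stein argument, as in Torgersen (1972). Fix $n$ and $\eta>0$. The group of lower triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's property, it carries a random element $L$, independent of $B$, such that $(LB,B)$ is within $\eta$ in total variation of a product law.

Let $\Xi$ have independent $N(0,s^2)$ entries. Put a prior on $\Sigma_0$ by generating each observation as
$$(tLg,\ \Xi Lg+\sqrt{2M_1}\,g'),$$
with independent standard normal $g\in\mathbb R^r$ and $g'\in\mathbb R^{p-r}$. As $t\to\infty$, the prior probability of $\Theta$ tends to one.

Divide the first $r$ coordinates by $t$. Jointly with the parameters, the rescaled draw converges in total variation to a draw whose prior scale matrix is $\mathrm{diag}(0,(A_n)_{22})$. For this limit, the Wishart block decomposition (Muirhead, 1982, Theorem 3.2.10) gives three facts:

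- $\Sigma_{11}=LBB^TL^T$.
- The Schur complement $\Sigma_{22\cdot1}$ is independent of $(L,B)$.
- $\Sigma_{21}\Sigma_{11}^{-1}=\Xi+\xi$, where $(\xi,L,B,\Sigma_{22\cdot1})$ is independent of $\Xi$.

As $s\to\infty$, $\Xi+\xi$ becomes independent of $(L,B,\Sigma_{22\cdot1})$ in total variation. Taking first $s$ and then $t$ large, $(\Sigma,B)$ is therefore within $3\eta$ of a product law.

The matrix $tLB$ is the Cholesky factor of the leading block of the original draw. For any post-processing function $f$, we thus have $L_0^{-1}f(\Sigma)=BG$, where $G=(tLB)^{-1}f(\Sigma)$ depends only on the draw and auxiliary randomness. Hence
$$R_n^{pp}\ge1-\sup_GP(BG\in\mathcal A_n)-4\eta.$$
Let $\eta\to0$ and apply Lemma 6. ∎

## C Proof of Theorem 3

**Lemma 7.** *The draw has the representation $\Sigma=J+Y^TV^{-1}Y$. Here $J\succ0$ has a law free of $\Sigma_0$, with $EJ=A_n/(n+n'-1)$. Given $J$, the $n$ rows of $Y$ are independent $N_p(0,\Sigma_0+J)$. The matrix $V\sim W_n(n+n')$ is independent of $(J,Y)$.*

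*Proof.* Let $X$ be the $n\times p$ data matrix, let $Q$ stack $X$ above $A_n^{1/2}$, and let $M^{-1}\sim W_{n+p}(n+n'+p)$. Then $Q^TMQ$ has the law (1) (Muirhead, 1982, Theorem 3.2.11). Complete the square with
$$V=M_{11}^{-1},\qquad J=A_n^{1/2}M_{22\cdot1}A_n^{1/2},\qquad Y=X+M_{11}^{-1}M_{12}A_n^{1/2}.$$
The stated laws follow from the Wishart block decomposition. ∎

*Proof of Theorem 3.* (a) On $\mathcal G_q$ we have $\|\Sigma_0\|_F^2\le Cp(1+c_{n,p})$. The unbiased estimator $\mathrm{tr}(S_n)/p$ has variance $2\|\Sigma_0\|_F^2/(np^2)$, which gives the upper bound.

For the lower bound, compare $I$ with $(1+h)I$ in Lemma 7. Replacing the row covariance $(1+h)I+J$ by $(1+h)(I+J)$ costs at most $Cnh^2E\,\mathrm{tr}J\le Cph^2$ in Kullback–Leibler divergence. Absorbing the factor $1+h$ into $V$ costs at most $Cn^2h^2$. Le Cam's two-point bound with $h^2=c/(n^2+p)$ proves the claim.

(b) The vectors $\xi_i=(u^TX_i)(I-uu^T)X_i$ have bounded mean and bounded covariance in spectral norm. The average of $\xi_i^T\xi_j$ over $i\ne j$ is unbiased for $\vartheta$, with variance at most $C(1/n+p/n^2)$.

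For the lower bound, take a small constant $\eta>0$ and let
$$\theta^2=\eta\min(1,p/n^{3/2}),\quad v\sim N\{0,(I-uu^T)/p\},\quad\Sigma_v=(I+\theta vu^T)(I+\theta uv^T).$$
With probability tending to one, $1/2\le\|v\|^2\le2$. Then $\Sigma_v$ is in the class and $\vartheta(\Sigma_v)\ge\theta^2/2$, while $\vartheta(I)=0$. It suffices to show that the laws of the draw under $I$ and under this mixture are within $1/2$ in total variation.

With probability at least $0.9$, we have $u^TJu\le C/n$ and $\mathrm{tr}J\le Cp/n$. Fix such a $J$. We pass from the mixture to the null in three steps.

First, replace the row covariance $\Sigma_v+J$ by $(I+\theta vu^T)(I+J)(I+\theta uv^T)$. The difference is $\theta(vu^TJ+Juv^T)+\theta^2(u^TJu)vv^T$. Whitening by $I+J$ shows that, for $\|v\|^2\le2$, the divergence is at most $Cn\theta^2u^TJu\le C\eta$.

Second, a change of coordinates depending only on $J$ now turns $Y$ into $(y,Z+\theta yv^T)$. Here $y\sim N_n\{0,(1+u^TJu)I\}$, and $Z$ independently has rows $N_{p-1}(0,\Gamma)$. The Schur complement $\Gamma$ satisfies $\Gamma\succeq I$ and $\mathrm{tr}(\Gamma-I)\le\mathrm{tr}J$.

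Since $V$ is orthogonally invariant, we may rotate $y$ to $\|y\|e_1$. Only the first row then depends on $\theta$. Given $\|y\|$, its remaining entries have law $N(0,\Gamma+\theta^2\|y\|^2I/p)$. Put $s^2=1+\theta^2n/p$. The divergence of this row from $s$ times its null version is at most
$$Cn(s-1)^2+\frac{C\theta^4}{p^2}E\big\|\|y\|^2\Gamma^{-1}-nI\big\|_F^2\le C\theta^4\Big(\frac{n^3}{p^2}+\frac np\Big)\le C\eta^2.$$

Third, multiplying the first row of $Y$ by $s$ is equivalent to dividing the first row and column of $V$ by $s$. Undoing this costs at most $Cn(s-1)^2\le C\eta^2$.

By Pinsker's inequality, the total distance is at most $0.1+C\sqrt\eta+o(1)$, which is below $1/2$ for small $\eta$. ∎

## References

- Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Cépa, E. and Lépingle, D. (1997). Diffusing particles with electrostatic repulsion. *Probab. Theory Related Fields* 107.
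- Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.
- Gao, C. and Zhou, H. H. (2016). Bernstein–von Mises theorems for functionals of the covariance matrix. *Electron. J. Stat.* 10.
- Kaneko, J. (1993). Selberg integrals and hypergeometric functions associated with Jack polynomials. *SIAM J. Math. Anal.* 24.
- Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Lee, Kwangmin and Lee, J. (2021). Post-processed posteriors for sparse covariances and its application to global minimum variance portfolio. arXiv:2108.09462.
- Lee, Kwangmin, Lee, Kyoungjae and Lee, J. (2020). Post-processed posteriors for banded covariances. arXiv:2011.12627.
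- Lee, Kyoungjae and Lee, J. (2018). Optimal Bayesian minimax rates for unconstrained large covariance matrices. *Bayesian Anal.* 13.
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability.* Cambridge University Press.
- Sarkar, P., Khare, K., Ghosh, M. and Wand, M. P. (2023). High-dimensional Bernstein von-Mises theorems for covariance and precision matrices. arXiv:2309.08556.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Torgersen, E. N. (1972). Comparison of translation experiments. *Ann. Math. Statist.* 43.
- Wang, Y.-X., Fienberg, S. E. and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.
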